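# Polynomial Complexity of Weak Set Minimization under a Minty Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper deals with the computation of set $w$-minimizers (weakly minimal solutions) of a Lipschitz set-valued function with compact values on a convex body in $\mathbb R^n$. The only convexity assumption on the function is a Minty variational inequality, imposed between each point and the points it strictly dominates. This condition holds for cone-pseudoconvex vector functions and for the $\Xi$-quasiconvex functions of Crespi, Ginchev and Rocca, with $\Xi$ given by the oriented distance. We show that it is equivalent to the existence of a first-order oracle returning nonzero normal vectors. From any feasible point, $O(n\log^2(1/\varepsilon))$ calls of this oracle lead to an $\varepsilon$-minimizer that is at least as good. The bound is optimal up to one logarithm. For the Pareto cone and finitely many polynomial selections with nonconstant components on a polytope, the method runs in polynomial time. In contrast, already for $\Xi$-quasiconvex quadratic vector functions it is NP-hard to minimize the oriented distance scalarization, to recognize $\varepsilon$-minimizers, or to recognize efficient points.

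*2020 Mathematics Subject Classification:* 49J40, 49J53, 90C26, 90C29, 90C60.

*Keywords:* Minty variational inequalities, set-valued optimization, generalized quasiconvexity, oriented distance, cutting planes, complexity.

## 1. Introduction

Minty variational inequalities (VI) of differential type certify global optimality without convexity, because the primitive function increases along the rays issuing from a solution [5]. Crespi, Ginchev and Rocca [6] carried this principle over to set-valued functions (svf). They scalarized by the oriented distance, defined set $w$-minimizers, and introduced $\Xi$-quasiconvex functions, for which these minimizers are exactly the solutions of the scalarized VI. They left open how $\Xi$-quasiconvexity compares with convexity. For optimization, a central part of this question is whether such problems can be solved as efficiently as convex ones.

The known methods do not settle it. For $C$-quasiconvex svf a suitable norm makes the scalarization quasiconvex [6, proof of Theorem 6.4], so classical cutting planes apply. For $\Xi$-quasiconvex functions, and for the cone-pseudoconvex vector functions of [3, 12], the points dominating a given one need not form a convex set. Descent methods for svf aim at stationary points [2, 21]. The rates for multiobjective gradient descent in [7] are sublinear, except under strong convexity.

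Polynomial bounds in $n$ and $\log(1/\varepsilon)$ are known for scalar star-convex functions [16], and for Stampacchia VI possessing a Minty solution [1]. These methods localize one point lying on the correct side of every cut. With conflicting objectives no such point need exist. Moreover, the mere existence of a Minty solution does not make global minimization tractable [1, Proposition 6.10].

We prove that approximate set $w$-minimizers can nevertheless be computed at almost the cost of scalar convex minimization. We assume that the svf is Lipschitz and compact-valued, satisfies a Minty condition weaker than $\Xi$-quasiconvexity, and is accessed through nonzero normal vectors. The method never minimizes a scalarization. Indeed, we show that minimizing the scalarization of [6] is NP-hard, and that under the Minty condition there may be no strictly monotone quasiconvex scalarization at all.

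The method builds on the centre of gravity scheme of Levin [17] and Newman [20]. Searching a segment for the place of a cut goes back to Veinott [22], and a related bisection is used for scalar quasar-convex functions in [11]. What is new here is their use for a partial order with nonconvex dominance sets. A convex hull property of the order supplies the cuts, and transitivity keeps them valid.

Sec. 2 fixes the setting and states the main results. Sec. 3 characterizes the Minty condition, and Sec. 4 presents the method. Sec. 5 applies it to nonsmooth, smooth and polynomial data. Sec. 6 shows which properties of convex problems are lost.

## 2. Notation and Setting

Throughout, $K\subset\mathbb R^n$ is a compact convex set with nonempty interior and Euclidean diameter at most $R$. The space $Y$ is normed, and $C\ne Y$ is a closed convex cone with nonempty interior and positive polar cone $C'$. The svf $F:K\rightsquigarrow Y$ has nonempty compact values.

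The oriented distance from $y$ to $-C$ is
$$D(y)=\sup\{\langle\xi,y\rangle\mid \xi\in C',\ \|\xi\|=1\}.$$
It is sublinear and 1-Lipschitz. It is nonpositive exactly on $-C$ and negative exactly on $-\operatorname{int}C$. The scalarization of [6, (15)], with reference point $z$, is
$$\phi(z,x)=\phi_z(x)=\max_{y^0\in F(z)}\ \min_{y\in F(x)}D(y-y^0).$$
For a vector function $f$ with $C=\mathbb R^m_+$ and the maximum norm, it equals $\max_i(f_i(x)-f_i(z))$. We assume that, for some $L>0$,
$$\phi(z,x)\le L|x-z|,\qquad z,x\in K. \tag{1}$$
This holds when $F$ is $L$-Lipschitz in the Hausdorff metric.

**Lemma 2.1.** *For $z,w,x\in K$ we have $\phi(z,z)=0$ and*
$$\phi(z,x)\le\phi(z,w)+\phi(w,x). \tag{2}$$

*Proof.* Taking $y=y^0$ gives $\phi(z,z)\le0$. For the opposite inequality, let $y^0$ minimize a unit functional $\xi\in C'$ on $F(z)$.

Given $y^0\in F(z)$, choose $y^1\in F(w)$ with $D(y^1-y^0)\le\phi(z,w)$, and then $y^2\in F(x)$ with $D(y^2-y^1)\le\phi(w,x)$. Subadditivity of $D$ gives (2). ■

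By (1) and (2), $\phi$ is $L$-Lipschitz in each variable. We write
$$x\preceq z\iff\phi(z,x)\le0\iff F(z)\subset F(x)+C,$$
$$x\prec z\iff\phi(z,x)<0\iff F(z)\subset F(x)+\operatorname{int}C.$$
The relation $\preceq$ is closed and transitive. The relation $\prec$ is relatively open and irreflexive, and $a\prec x\preceq z$ implies $a\prec z$.

Put $P(x)=\{a\in K\mid a\prec x\}$. The point $x$ is a *set $w$-minimizer* in the sense of [6] exactly when $P(x)=\emptyset$. We call $x$ an *$\varepsilon$-minimizer* if $\phi(x,a)\ge-\varepsilon$ for all $a\in K$.

We use $\Xi$-quasiconvexity only for $\Xi=\{D\}$. It then means that each $\phi_z$ is quasiconvex on every segment of $K$ starting at $z$. Our assumption is the weaker condition
$$x\in[z,a],\quad a\prec x\quad\Longrightarrow\quad x\preceq z\qquad(z,a\in K). \tag{M}$$
It does not depend on the choice of an equivalent norm in $Y$, and for scalar functions it is quasiconvexity. Theorem 3.1 below expresses it as a Minty VI.

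A *Minty oracle* receives $z,x\in K$ and returns a vector $g\ne0$ such that
$$\langle g,a-x\rangle\le0\quad\text{for all }a\in P(x), \tag{3}$$
$$\langle g,x-z\rangle<0\quad\Longrightarrow\quad x\preceq z. \tag{4}$$
For a scalar convex function, any nonzero subgradient at $x$ is such a vector.

**Theorem 2.1.** *Under the standing assumptions, a Minty oracle exists if and only if* (M) *holds. Given such an oracle, $z_0\in K$ and $0<\varepsilon\le LR$, a deterministic method finds an $\varepsilon$-minimizer $z\preceq z_0$ with at most*
$$\Big\lceil 3n\ln\frac{2LR}{\varepsilon}\Big\rceil\Big(1+\Big\lceil\log_2\frac{2LR}{\varepsilon}\Big\rceil\Big) \tag{5}$$
*calls. All calls have $x\in\operatorname{int}K$.*

The bound does not involve the image space, but it counts only oracle calls. For explicit data we also obtain a bound on the running time. Polynomials are given as lists of monomials, with exponents in unary.

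**Theorem 2.2.** *Let $K$ be a full-dimensional polytope given by rational inequalities. Let $Y=\mathbb R^m$ with the maximum norm, $C=\mathbb R^m_+$, and*
$$F(x)=\{f^1(x),\dots,f^p(x)\},$$
*where all components $f^j_i$ are nonconstant rational polynomials. Suppose that* (M) *holds. Given rational $z_0\in K$ and $\varepsilon>0$, a rational $\varepsilon$-minimizer $z\preceq z_0$ can be computed deterministically in time polynomial in the input length, with $\varepsilon$ written in binary.*

Here $n,m,p$ and the degrees are all part of the input. Condition (M) is assumed and is not tested. For $p=1$ constant components may be allowed, since then every point is a $w$-minimizer. The proofs are in Secs. 3–5.

*Remark 2.1.* Scalar convex minimization on a ball needs $\Omega(n\log(LR/\varepsilon))$ subgradients for sufficiently small $\varepsilon$ [19]. Hence (5) is optimal up to one logarithmic factor. We do not know whether that factor can be removed.

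## 3. The Approach Through Separation

The sets $P(x)$ may be nonconvex and even disconnected. The next lemma allows us to pass to their convex hulls.

**Lemma 3.1.** *Let* (M) *hold. If $x\in\operatorname{conv}(\{z\}\cup P(x))$, then $x\preceq z$. In particular, $x\notin\operatorname{conv}P(x)$.*

*Proof.* Let $x\in\operatorname{conv}\{z,a_1,\dots,a_k\}$ with $a_i\prec x$. We use induction on $k$, the case $k=0$ being trivial.

There is $z'\in\operatorname{conv}\{z,a_1,\dots,a_{k-1}\}$ with $x\in[z',a_k]$. Condition (M) gives $x\preceq z'$. Consequently $a_i\prec z'$ for all $i$, and the induction hypothesis gives $z'\preceq z$. Thus $x\preceq z$.

If $x\in\operatorname{conv}P(x)$, the first assertion with any $z\in P(x)$ gives $z\prec x\preceq z$, which is impossible. ■

As in [6], $\psi'(x,u)=\liminf_{t\to0^+}(\psi(x+tu)-\psi(x))/t$ denotes the lower Dini derivative.

**Theorem 3.1.** *The following statements are equivalent.*

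a) *Condition* (M) *holds.*

b) *Every $a\in K$ satisfies the Minty VI*
$$\phi_x'(x,a-x)\le0\quad\text{for all }x\in K\text{ with }a\prec x. \tag{6}$$

c) *A Minty oracle exists.*

*Proof.* a) ⇒ b). If $a\prec x$, then $a\prec x+t(a-x)$ for small $t>0$. Hence (M) gives
$$x+t(a-x)\preceq x\quad\text{for all small }t>0, \tag{7}$$
and (6) follows.

b) ⇒ a). By (2), inequality (6) implies $\phi_w'(x,a-x)\le0$ for every $w\in K$ whenever $a\prec x$. Put $x_t=z+t(a-z)$ and suppose that $a\prec x_\tau$, where $0<\tau<1$. Let
$$\sigma=\inf\{s\in[0,\tau]\mid a\prec x_t\text{ for all }t\in[s,\tau]\}.$$
The continuous function $t\mapsto\phi(x_\sigma,x_t)$ has nonpositive lower right Dini derivative on $(\sigma,\tau)$. It is therefore nonincreasing on $[\sigma,\tau]$, so $x_\tau\preceq x_\sigma$. Then $a\prec x_\sigma$, and openness of $\prec$ forces $\sigma=0$. Thus $x_\tau\preceq z$.

a) ⇒ c). Suppose first that $x\not\preceq z$. By Lemma 3.1, $x$ lies outside the convex set $\operatorname{conv}(\{z\}\cup P(x))$. There is therefore $g\ne0$ with $\langle g,\cdot-x\rangle\le0$ on this set, and it satisfies (3) and (4).

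If $x\preceq z$, only (3) is required. We separate $x$ from $\operatorname{conv}P(x)$, or take any $g\neq0$ if this set is empty.

c) ⇒ a). Let $x=z+t(a-z)$ with $0<t<1$ and $a\prec x$. If $a\in\operatorname{int}K$, then $P(x)$ is a neighbourhood of $a$. Since $g\neq0$, (3) gives $\langle g,a-x\rangle<0$. Hence $\langle g,x-z\rangle<0$, and (4) gives $x\preceq z$.

For a boundary point $a$, approximate it by interior points with $z$ and $t$ fixed. The conclusion follows because $\prec$ is open and $\preceq$ is closed. ■

A differentiable vector function $f$ is called *cone-quasiconvex* in [3, 12] if
$$f(a)-f(x)\in-\operatorname{int}C\quad\Longrightarrow\quad f'(x)(a-x)\in-C.$$
It is *cone-pseudoconvex* if the conclusion holds with $-\operatorname{int}C$. Since $\phi_x'(x,u)=D(f'(x)u)$, the first notion is exactly (6). Thus (M) is its nonsmooth set-valued form. A related notion for vector functions appears in [13].

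**Proposition 3.1.** *Each of the following implies* (M).

i) *$F$ is $\Xi$-quasiconvex.*

ii) *$F$ is $C$-quasiconvex, that is, $\{x\in K\mid y\in F(x)+C\}$ is convex for every $y\in Y$.*

iii) *For the restriction of $F$ to any segment of $K$, every local set $w$-minimizer is a global one.*

*Proof.* Let $a\prec x$ and $x_t=x+t(a-x)$. In case i), $\phi(x,x_t)\le\max\{0,\phi(x,a)\}=0$.

In case ii), each $y\in F(x)$ belongs to both $F(x)+C$ and $F(a)+C$, hence to $F(x_t)+C$. Again $\phi(x,x_t)\le0$.

In case iii), $x$ is not a local set $w$-minimizer on $[x,a]$, so $\phi(x,x_t)<0$ for arbitrarily small $t>0$. In each case (6) holds. ■

*Example 3.1.* Let $C$ be the Pareto cone and
$$f(x)=(-x_1,\dots,-x_n,h_1(x),\dots,h_l(x)),$$
where the smooth functions $h_j$ are convex along nonnegative directions. This models raising activity levels against several costs, each with increasing marginal costs. If $a\prec x$, then $a-x$ is positive, so every component of $f$ is convex along the line through $a$ and $x$. Hence $f$ is cone-pseudoconvex and satisfies (M).

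For $K=[0,1]^2$ and the single cost $x_1x_2-(x_1+x_2)/4$, the set $P(0)$ contains $(1,1/5)$ and $(1/5,1)$ but not their midpoint.

## 4. The Descent Method

A cut obtained at a point $c$ concerns only $P(c)$. If $c$ is incomparable with the current point $z$, the cut may remove points of $P(z)$. We therefore move $z$ towards $c$ and take the cut next to the place where the motion stops.

Put
$$\theta=\frac{\varepsilon}{2LR},\qquad q=\lceil\log_2(1/\theta)\rceil.$$

**Lemma 4.1.** *Given $z,c\in K$, at most $q+1$ calls of a Minty oracle produce $z^+\in[z,c]$ and $g\ne0$ such that $z^+\preceq z$ and*
$$b\in K,\quad\phi(z^+,b)<-\varepsilon/2\quad\Longrightarrow\quad\langle g,b-c\rangle\le0. \tag{8}$$

*Proof.* Put $x_t=z+t(c-z)$, and let $g_t$ be the answer to the call $(z,x_t)$. Call $t\in(0,1]$ *accepted* if $\langle g_t,c-z\rangle<0$, and regard $0$ as accepted without a call. By (4), $x_t\preceq z$ for every accepted $t$.

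If $1$ is accepted, take $z^+=c$ and $g=g_1$. Then (8) follows from (3).

Otherwise bisect $[0,1]$ exactly $q$ times, keeping the left end accepted and the right end not accepted. This gives an accepted $t$ and a non-accepted $t'=t+2^{-q}$. Take $z^+=x_t$ and $g=g_{t'}$. If $\phi(z^+,b)<-\varepsilon/2$, then (1) and (2) give
$$\phi(x_{t'},b)\le\phi(x_{t'},x_t)+\phi(x_t,b)<LR\,2^{-q}-\varepsilon/2\le0.$$
Hence $\langle g,b-x_{t'}\rangle\le0$ by (3). Since $t'$ is not accepted,
$$\langle g,x_{t'}-c\rangle=-(1-t')\langle g,c-z\rangle\le0.$$
Adding the last two inequalities proves (8). ■

**Lemma 4.2.** *Let $z_N\preceq\dots\preceq z_0$, and suppose that $z_N$ is not an $\varepsilon$-minimizer. Then $K$ contains a translate $T$ of $\theta K$ such that $\phi(z_k,b)<-\varepsilon/2$ for all $b\in T$ and all $k$.*

*Proof.* Choose $a$ with $\phi(z_N,a)<-\varepsilon$ and put $T=(1-\theta)a+\theta K$. For $b\in T$ we have $|b-a|\le\theta R$, so
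$$\phi(z_k,b)\le\phi(z_k,z_N)+\phi(z_N,a)+\phi(a,b)<0-\varepsilon+\varepsilon/2.\qquad■$$

*Proof of Theorem 2.1.* The first assertion is contained in Theorem 3.1. Put $K_0=K$ and $N=\lceil3n\ln(1/\theta)\rceil$. For $k=0,\dots,N-1$ perform the following steps.

1. Let $c_k$ be the centre of gravity of $K_k$.
2. Apply Lemma 4.1 to $(z_k,c_k)$, obtaining $z_{k+1}$ and $g_k$.
3. Put $K_{k+1}=\{b\in K_k\mid\langle g_k,b-c_k\rangle\le0\}$.

The output is $z_N\preceq z_0$, and the number of calls is bounded by (5). Each $K_k$ is a convex body, so $c_k\in\operatorname{int}K$, and every queried point $x_t$ is interior as well.

By Grünbaum's inequality [9], a halfspace bounded by a hyperplane through the centre of gravity contains at most the fraction $1-1/e$ of the volume of a convex body. Therefore
$$\operatorname{vol}K_N\le(1-1/e)^N\operatorname{vol}K<e^{-N/3}\operatorname{vol}K\le\theta^n\operatorname{vol}K.$$
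If $z_N$ were not an $\varepsilon$-minimizer, the set $T$ of Lemma 4.2 would satisfy all the cuts, by (8). Then $T\subset K_N$, although $\operatorname{vol}T=\theta^n\operatorname{vol}K$. This is a contradiction. ■

In high dimension the bisection can be avoided. We replace the centre of gravity by the normalized subgradient step known from scalar quasiconvex minimization [15].

**Theorem 4.1.** *In the setting of Theorem 2.1, let $K$ contain a ball of radius $r$. Then an $\varepsilon$-minimizer $z\preceq z_0$ can be found with*
$$N=\big\lfloor12\,(LR^2/(r\varepsilon))^2\big\rfloor+1$$
*calls of a Minty oracle.*

*Proof.* Put $\delta=\theta R$ and $\rho=\theta r\le\delta$, so that $N>3R^2/\rho^2$. Start with $z=c=z_0$. At each step let $x\in[z,c]$ have distance $\min\{\delta,|c-z|\}$ from $z$, and let $g$ be the answer to $(z,x)$.

If $\langle g,x-z\rangle<0$, replace $z$ by $x$ and call the step a *move*. Otherwise replace $c$ by the projection of $c-\rho g/|g|$ onto $K$ and call the step a *cut*. By (4), the successive points $z$ decrease with respect to $\preceq$.

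Let $M$ be the number of cuts. A cut increases $|c-z|$ by at most $\rho$, while a move of length $\delta$ decreases it by $\delta$. Thus there are at most $M$ moves of length $\delta$. A shorter move makes $z=c$, and no move is possible from $z=c$. Thus there are at most $M$ shorter moves, and $N\le3M$.

Suppose that the final $z$ is not an $\varepsilon$-minimizer. The set $T$ of Lemma 4.2 contains a ball with some centre $b$ and radius $\rho$. At a cut we have $\phi(x,z)\le L\delta=\varepsilon/2$, so $T\subset P(x)$. Also $\langle g,x-c\rangle\le0$. Applying (3) to $b+\rho g/|g|$ gives $\langle g/|g|,c-b\rangle\ge\rho$.

Each cut therefore decreases $|c-b|^2$ by at least $\rho^2$. Hence $M\le R^2/\rho^2$, which contradicts $3M\ge N>3R^2/\rho^2$. ■

*Remark 4.1.* For a ball $K$ of diameter $R$ the bound is $O((LR/\varepsilon)^2)$. In sufficiently high dimension this order is optimal even for scalar convex functions [19].

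## 5. Application to Nonsmooth, Smooth and Polynomial Data

We now construct the oracle from the data. If $x$ is a set $w$-minimizer, then any $g\ne0$ with $\langle g,x-z\rangle\ge0$ is a valid answer. A vanishing gradient is therefore harmless, provided it occurs only at minimizers.

**Corollary 5.1.** *Let $F$ be $\Xi$-quasiconvex, and let $\partial$ denote the Clarke subdifferential. Assume that, for $z\in K$ and $x\in\operatorname{int}K$, the inclusion $0\in\partial\phi_z(x)$ holds only when $x$ is a set $w$-minimizer. Then Theorem 2.1 applies, and each call requires one arbitrary element of $\partial\phi_z(x)$.*

*Proof.* By [4, Theorem 2.5.1], $\partial\phi_z(x)$ is the convex hull of the limits of gradients $\nabla\phi_z(y)$ at points of differentiability $y\to x$.

If $a\prec x$, then $a\prec y$ for $y$ near $x$. Relations (7) and (2) give $\langle\nabla\phi_z(y),a-y\rangle\le0$.

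If $x\not\preceq z$, then $\phi_z(y)>0=\phi_z(z)$ for $y$ near $x$. Quasiconvexity on $[z,y]$ gives $\langle\nabla\phi_z(y),z-y\rangle\le0$.

Passing to limits and convex combinations proves (3) and (4) for every $g\in\partial\phi_z(x)$. The case $g=0$ was treated above. ■

**Corollary 5.2.** *Let $f$ have values in $\mathbb R^m$, be continuously differentiable near $K$, and be cone-pseudoconvex on $K$. Then Theorem 2.1 applies, and each call requires one evaluation of the Jacobian.*

*Proof.* Condition (M) holds by Theorem 3.1. For $x\in\operatorname{int}K$, choose a unit $\xi\in C'$ maximizing $\langle\xi,f'(x)(x-z)\rangle$, and put $g=f'(x)^T\xi$.

If $a\prec x$, pseudoconvexity gives $\langle g,a-x\rangle<0$. This proves (3) and shows that $g=0$ only at $w$-minimizers.

If $\langle g,x-z\rangle<0$, then $f'(x)(x-z)\in-\operatorname{int}C$. Hence $x+t(x-z)\prec x$ for small $t>0$, and (M) gives $x\preceq z$. ■

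For polynomials, spurious stationary points can be allowed. We replace each gradient by its leading term along a line. Vanishing gradients of scalar quasiconvex polynomials are handled differently in [10].

**Lemma 5.1.** *Under the hypotheses of Theorem 2.2, a Minty oracle can be evaluated at rational points in polynomial time.*

*Proof.* Delete repeated selections $f^j$. We first find a rational $w\in\operatorname{int}K$ at which the vectors $f^j(w)$ are pairwise distinct and all gradients $\nabla f^j_i(w)$ are nonzero.

This amounts to avoiding the zeros of polynomially many nonzero polynomials. Let $d$ be the sum of their degrees. Find a rational cube in $\operatorname{int}K$ by linear programming, and fix the coordinates one at a time. At most $d$ values of a coordinate make one of the polynomials vanish identically, so one of $d+1$ equally spaced values is suitable.

Given $(z,x)$, put $y_s=x+s(w-x)$, which lies in $\operatorname{int}K$ for $0<s\le1$. For small $s>0$, the vectors $f^j(y_s)$ are pairwise distinct. The signs of all differences $f^j_i(y_s)-f^k_i(y_s)$ are then independent of $s$, and can be read from the lowest nonzero coefficients. We can thus compute the set $J$ of indices $j$ for which $f^j(y_s)$ is Pareto minimal in $F(y_s)$.

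For $j\in J$ and each $i$, write
$$\nabla f^j_i(y_s)=s^{r_{ij}}\big(g^j_i+O(s)\big),\qquad g^j_i\ne0.$$
This is possible because the gradient is nonzero at $s=1$. The oracle returns a vector $g^j_i$ maximizing $\langle g^j_i,x-z\rangle$.

To prove (3), let $a\prec x$ and take $s$ so small that $a\prec y_s$. By (7), for small $t>0$ and $j\in J$ there is $k$ with
$$f^k(y_s+t(a-y_s))\le f^j(y_s).$$
For $k\ne j$, some component of $f^k(y_s)$ exceeds that of $f^j(y_s)$. Hence $k=j$ for small $t$, and $\langle\nabla f^j_i(y_s),a-y_s\rangle\le0$. Dividing by $s^{r_{ij}}$ and letting $s\to0^+$ gives (3).

To prove (4), put $u=x-z$ and suppose that all the numbers $\langle g^j_i,u\rangle$ are negative. For small $s>0$, and then for small $t>0$, the point $a=y_s+tu$ lies in $K$ and satisfies $f^j_i(a)<f^j_i(y_s)$ for all $j\in J$ and all $i$. Every element of $F(y_s)$ lies above a minimal one, so $a\prec y_s$.

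Put $z_s=z+s(w-z)\in K$. Since $y_s-z_s=(1-s)u$, we have $y_s\in[z_s,a]$, and (M) gives $y_s\preceq z_s$. Letting $s\to0^+$ yields $x\preceq z$. ■

*Proof of Theorem 2.2.* We can compute in polynomial time rational bounds $L$ and $R$, a ball containing $K$, and a cube of side $\kappa>0$ contained in $K$. If $\varepsilon>LR$, then $z_0$ is already an $\varepsilon$-minimizer. Assume therefore that $\varepsilon\le LR$.

We use the central-cut ellipsoid method [8, Theorem 3.2.1] in the following form. Given a ball and $v>0$, it produces centres $c_k$ with polynomially many binary digits, receiving a nonzero rational vector $g_k$ after each one. After polynomially many steps, the points of the ball satisfying all inequalities $\langle g_k,b-c_k\rangle\le0$ form a set of volume at most $v$. Its running time is polynomial in the sizes of the data and of the $g_k$.

Take $v=(\theta\kappa)^n/2$. If $c_k\notin K$, return the normal of a violated inequality and put $z_{k+1}=z_k$. Otherwise obtain $z_{k+1}$ and $g_k$ from Lemmas 4.1 and 5.1.

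In the latter case $z_{k+1}=(1-t)z_k+tc_k$ with $2^qt$ an integer. The length of a common denominator thus grows only additively, and all numbers have polynomial size.

If the last point were not an $\varepsilon$-minimizer, the set $T$ of Lemma 4.2 would satisfy every cut. This is impossible, since $\operatorname{vol}T\ge(\theta\kappa)^n>v$. ■

## 6. Generalized Quasiconvexity Versus Convexity

For a convex problem one improves $z$ by minimizing $\phi_z$, and one tests $z$ by inspecting the minimal value. For $\Xi$-quasiconvex problems both tasks are intractable.

Recall that $z$ is an *$e$-minimizer* (efficient point) of $f$, for the Pareto cone, if no feasible $x$ satisfies $f(x)\le f(z)$ and $f(x)\ne f(z)$.

**Theorem 6.1.** *Consider rational quadratic functions $f:[0,1]^n\to\mathbb R^{n+1}$, with the Pareto cone and the maximum norm, that are known to be both $\Xi$-quasiconvex and cone-pseudoconvex. Unless $\mathrm P=\mathrm{NP}$, neither of the following can be done in polynomial time.*

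i) *Given $\varepsilon>0$, distinguish $\min_x\phi(0,x)\ge-\varepsilon$ from $\min_x\phi(0,x)\le-2^n\varepsilon$.*

ii) *Decide whether $0$ is an $e$-minimizer.*

*Proof.* The standard reduction from satisfiability [14] associates with a formula of $k\ge2$ clauses a graph whose stability number satisfies $\alpha\le k$. Equality holds exactly when the formula is satisfiable.

Let $A$ be the $n\times n$ adjacency matrix, $E$ the matrix of ones, and $Q=k(I+A)-E$. Write $\sigma(x)=\sum_ix_i$. The Motzkin–Straus theorem [18] states that the minimum of $x^T(I+A)x$ on the standard simplex is $1/\alpha$. Hence
$$x^TQx\ge(k/\alpha-1)\,\sigma(x)^2\ge0\qquad(x\ge0), \tag{9}$$
and if $\alpha=k$, then $\bar x^TQ\bar x=0$ for some $\bar x$ in the simplex.

For $\beta\ge0$ and $\gamma=1/(2kn^2)$, define
$$f(x)=(-x_1,\dots,-x_n,h(x)),\qquad h(x)=\gamma\big(x^TQx-\beta\sigma(x)\big).$$
By (9) and Example 3.1, $f$ is cone-pseudoconvex.

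To check $\Xi$-quasiconvexity, let $z$ and $z+u$ lie in the cube, and put $\eta=\max_i(-u_i)$. For $0\le s\le1$,
$$\phi(z,z+su)=\max\{\eta s,\omega(s)\},\qquad\omega(s)=h(z+su)-h(z).$$
If $\eta\le0$, then $u\ge0$ and this function is convex.

If $\eta>0$, split $u=u^+-u^-$ into its positive and negative parts. The entries of $Q$ are at most $k$, so (9) gives
$$\gamma u^TQu\ge-2\gamma(u^+)^TQu^-\ge-2\gamma kn^2\eta=-\eta.$$
Wherever $\omega(s)>\eta s$ we therefore have
$$\omega'(s)=\omega(s)/s+\gamma s\,u^TQu>0.$$
Thus $\max\{\eta s,\omega(s)\}$ is increasing. In both cases it is quasiconvex.

For i), take $\beta=2^{-n}/k$ and $\varepsilon=\gamma\beta^2k/4$. If $\alpha<k$, then (9) gives
$$\phi(0,x)\ge h(x)\ge\gamma\big(\sigma(x)^2/k-\beta\sigma(x)\big)\ge-\varepsilon$$
for every feasible $x$.

If $\alpha=k$, put $\tau=\beta/(4k)$ and $x=(1-\tau)\bar x+\tau(1/n,\dots,1/n)$. Then $\sigma(x)=1$ and $x^TQx\le2k\tau=\beta/2$. Also $x_i\ge\tau/n\ge\gamma\beta/2$ for all $i$. Consequently
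$$\phi(0,x)\le-\gamma\beta/2=-2^{n+1}\varepsilon.$$

For ii), take $\beta=0$. The origin fails to be an $e$-minimizer exactly when $x^TQx\le0$ for some nonzero feasible $x$. By (9), this happens exactly when $\alpha=k$. ■

Theorem 2.2 applies to all these instances. Thus an $\varepsilon$-minimizer at least as good as any prescribed point can be found in polynomial time, although recognizing $\varepsilon$-minimizers is NP-hard.

The restriction to weak minimizers is also necessary. For $\beta=0$ and $\alpha<k$, the only point $x\preceq0$ is the origin. Finding an $e$-minimizer $x\preceq0$ would therefore decide satisfiability.

Finally, under (M) the difficulty cannot always be removed by choosing another scalarization.

*Example 6.1.* On $K=[-1,1]^2$ put
$$\psi(x)=\max\{0,\ |x_2|-|x_1|/2-9/10\},$$
$$\chi(x)=\min\{1/10,\ \max(1-|x_1|,1-|x_2|)\}.$$
The set $\{\psi>0\}$ consists of an upper and a lower triangle, and $\{\chi<1/10\}$ consists of four corner squares. These six sets have disjoint closures. Let $h$ be a Lipschitz function equal to $1$ on the upper triangle and the lower squares, and to $-1$ on the lower triangle and the upper squares. Take
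$$f=(\psi,\ \chi,\ \psi+h,\ \psi-h),\qquad C=\mathbb R^4_+.$$

If $a\prec x$, then $x$ lies in a triangle, $a$ lies in a square, and $|h(a)-h(x)|<1/10$. By symmetry, suppose that $x$ is in the upper triangle, so that $a$ is in a lower square. Then $x_2-a_2>9/5$ and $|x_1-a_1|<6/5$. As we move from $x$ away from $a$ within $K$, the function $\psi$ increases, while $\chi$ and $h$ stay constant. Hence (M) holds.

Put $p=(0,1)$. Both lower corners strictly dominate $p$, and their midpoint is $-p$. Both upper corners strictly dominate $-p$, and their midpoint is $p$. Suppose that $v:K\to\mathbb R$ is quasiconvex and that $a\prec x$ implies $v(a)<v(x)$. Then $v(-p)<v(p)<v(-p)$, which is impossible. This problem is covered by Theorem 2.1, yet it has no strictly monotone quasiconvex scalarization.
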